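# FINITE-SAMPLE CONDITIONAL PERMUTATION TESTS FROM RANKS, WITH PROPORTIONALLY MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test one coefficient of a linear transformation model whose monotone link and error law are both unknown. The test uses only the ranks of the $n$ responses. It has level $\alpha$ in finite samples for every fixed design and all exchangeable errors. Its power is studied for sub-Gaussian random designs in which the tested covariate is linear in the $d$ others up to independent noise, with bounded index variance, a regular error density and a small tuning constant. If the link is strictly increasing, the test detects coefficients of the optimal order $\{\log(1/\alpha)/n\}^{1/2}$ whenever $d\le cn$, for a small constant $c$. If the response has $J\le\sqrt n$ nearly equiprobable categories, the other covariates are Gaussian and $d/n$ is a small constant, the worst-case detection boundary for valid tests is $1/J$ up to a logarithm. No polynomial-time algorithm is known for the test. For strictly increasing links and i.i.d. errors with a known kurtosis bound, a convex version has level $\alpha+O(1/n)$ and loses at most a factor $\sqrt{\log n}$ in the rate.

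There are five parts: (i) the problem and earlier work; (ii) two algorithms; (iii) the conditions and theorems; (iv) technical lemmas; (v) the proofs of the theorems.

## 1 Introduction

Consider the model
$$Y_i=D(U_i),\quad i=1,\dots,n,\qquad U=Z\gamma+\theta x+\varepsilon. \tag{1.1}$$
Here $Z$ is an $n\times d$ matrix of conditioning variables and $x\in\mathbb R^n$ is a candidate variable. The link $D$ is unknown and nondecreasing, and the law of $\varepsilon$ is unknown. Special cases include the Box–Cox model and the uncensored proportional hazards and proportional odds models. We wish to test $H_0:\theta=0$.

Ma, Li, Lin and Li (2017) screen and select variables using only the concordance indicators $I(Y_i>Y_j)$. Following Fan, Ma and Dai (2014), their iterative procedure admits a candidate when its conditional utility exceeds a threshold found by shuffling the candidates. Shuffling destroys the dependence between $x$ and $Z$, and the threshold comes with no error bound. Moreover, the procedure may retain about $n/\log n$ variables, whereas its distribution theory needs $d^4=o(n)$. This raises a basic question. Can ranks alone give a conditional permutation test that is valid in finite samples and keeps root-$n$ power when $d$ is of order $n$?

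Earlier work falls into three groups.

- The theory of the maximum rank correlation estimator is asymptotic (Han, 1987; Sherman, 1993). The normal approximation of Fan, Han, Li and Zhou (2020) needs at least $d^5=o(n)$.
- Finite-sample tests for fixed designs and exchangeable errors were given by Lei and Bickel (2021), Guan (2024), Wen, Wang and Wang (2025), Hilbert, MacEachern and Zhang (2025) and Li, Zhou and Zhang (2026). They require $D$ to be known. Hore, Soloff, Barber and Samworth (2025) allow a monotone dependence, but in a known ordering of the conditioning variables.
- Other methods allow an unknown link and large $d$, but their validity rests on a model for the design (Candès, Fan, Janson and Lv, 2018; Berrett, Wang, Barber and Samworth, 2020; Bellec, 2022).

We answer the question affirmatively for strictly increasing links. Validity needs no condition on the design. Power is proved under Conditions (C.1)–(C.3) below, for $d$ up to a small fraction of $n$. To our knowledge, no earlier test for (1.1) has both properties.

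The construction combines known ideas. Adjusting for both $Z$ and its permuted copy is the device of Guan (2024) and Wen, Wang and Wang (2025). Hilbert, MacEachern and Zhang (2025) combined it with robust regression. The level is proved by Guan's argument, which goes back to Barber, Candès, Ramdas and Tibshirani (2021). Taking the worst case over a nuisance parameter is classical (Berger and Boos, 1994).

The new result is that the worst case over all monotone transformations costs only a constant factor. These transformations form an unbounded $n$-dimensional cone, and each one is followed by a nonlinear fit of $2d+1$ coefficients. We show that the resulting score vectors nevertheless have Gaussian width $O(\sqrt n)$, the same order as a single vector and its negative.

## 2 Algorithms

Fix an integer $B\ge1$ and put $\alpha=1/(B+1)$. For a permutation matrix $\Pi$, with $(\Pi y)_i=y_{\pi(i)}$, let $V_\Pi$ be the column space of $(\mathbf 1,Z,\Pi Z)$. We write $\|\cdot\|$ for the Euclidean or operator norm.

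### 2.1 Rank-based conditional permutation (RCP)

Fix $\eta\in(0,1)$. For $u\in\mathbb R^n$ and a subspace $V$, define the nonempty set of scores
$$\mathcal S(u,V)=\arg\max\{\langle s,u\rangle:\ s\perp V,\ \|s\|_\infty\le1,\ \|s\|^2\le\eta n\}. \tag{2.1}$$
It does not change when an element of $V$ is added to $u$.

0. *Concordant vectors.* Form $\mathcal K=\{u\in\mathbb R^n: u_i>u_j\text{ whenever }Y_i>Y_j\}$.

1. *Permuting.* Draw independent uniform permutation matrices $\Pi_1,\dots,\Pi_B$.

2. *Comparing.* Let $\mathcal S_\Pi=\bigcup_{u\in\mathcal K}\mathcal S(u,V_\Pi)$. Say that $x$ *beats* $\Pi$ if $|\langle x,s\rangle|>|\langle\Pi x,s\rangle|$ for all $s\in\mathcal S_\Pi$.

3. *Deciding.* Reject $H_0$ if $x$ beats every $\Pi_b$.

Step 2 is a semialgebraic condition, so it is measurable and decidable. We do not know how to decide it in polynomial time.

### 2.2 Convex RCP

Let $P$ project onto $V_\Pi^\perp$, and let $Q$ project onto the orthogonal complement of the columns of $(\mathbf 1,Z)$. Put
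$$G(u)=\frac2{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)(u_i-u_j).$$
This is twice the screening utility of Ma et al. (2017), evaluated at $u$. For $\kappa\ge1$, define
$$\mathcal K_\kappa=\{u\in\overline{\mathcal K}:\ \mathbf 1^Tu=0,\ G(u)=1,\ \|Qu\|^2\le8\kappa n\}.$$
Convex RCP changes step 2 only. Now $x$ beats $\Pi$ if, for one choice of sign,
$$\pm\langle x,Pu\rangle>|\langle\Pi x,Pu\rangle|\quad\text{for all }u\in\mathcal K_\kappa.$$
The whole test requires $4B$ second-order cone programs in $n$ variables.

## 3 Conditions and main results

### 3.1 Regularity conditions

These conditions are used only for power. Fix $K\ge2$ and a positive density $f$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

(C.1) The rows $Z_i$ are i.i.d. and centered, with nonsingular covariance, and $\|b^TZ_i\|_{\psi_2}\le K\,\mathrm{sd}(b^TZ_i)$ for all $b$.

(C.2) $x=Z\lambda+e$, where the $e_i$ are i.i.d. with mean $0$, variance $1$ and $\|e_i\|_{\psi_2}\le K$. The arrays $Z,e,\varepsilon$ are independent, and $\mathrm{var}(Z_1^T\gamma+\theta x_1)\le K^2$.

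(C.3) The $\varepsilon_i$ are i.i.d. with density $f$. Either (a) $\log f$ is Lipschitz, or (b) $e_i$ is Gaussian, $f$ is log-concave and $(f'/f)(\varepsilon_i)$ is sub-exponential.

Condition (C.1) does not restrict the condition number of the covariance. Condition (C.2) implies $|\theta|\le K$ and involves no sparsity. A linear model for the candidate is also used by Wen, Wang and Wang (2025). Condition (C.3)(a) covers logistic, Laplace, Student and Cauchy errors, and (b) covers normal and extreme-value errors.

### 3.2 Level and power

**Theorem 1** *Let $Z$ and $x$ be fixed and arbitrary, $D$ nondecreasing, and $\varepsilon$ exchangeable. Under $H_0$, RCP rejects with probability at most $\alpha$, for all $n,d,\gamma$ and $\eta$.*

**Theorem 2** *Assume (C.1)–(C.3) and let $D$ be strictly increasing. There is $\eta_0=\eta_0(K,f)>0$ such that, for each $\eta\le\eta_0$, the following holds with constants $c,C>0$ depending only on $K,f,\eta$. If*
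$$d\le cn\qquad\text{and}\qquad|\theta|\ge C\sqrt{\log(1/\alpha)/n},$$
*then RCP rejects with probability at least $1-\exp(-cn\theta^2)$.*

This rate is optimal even when $D$, $\gamma$ and $f$ are known. For standard normal errors and $\lambda=0$, the Kullback–Leibler divergence of the alternative from the null is $n\theta^2/2$. Power $1/2$ at level $\alpha$ therefore forces $n\theta^2\ge\log\{1/(4\alpha)\}$.

One need not know $\eta_0$. Run RCP with $\eta=2^{-j}$ at level $2^{-j}\alpha$ for $1\le j\le\log_2n$, and reject if any run does. Both theorems carry over, with new constants.

We next apply the test after screening. Let the data be i.i.d. with $Y=D(\mathbf X^T\beta+\varepsilon)$, where $\mathbf X\in\mathbb R^p$ is independent of $\varepsilon$ and $p$ is arbitrary. Let $\mathcal M_0$ be the support of $\beta$. Suppose $\widehat{\mathcal M}$ is a set of $m$ variables screened on an independent sample, and put $\epsilon_0=\Pr(\mathcal M_0\not\subset\widehat{\mathcal M})$. Test each member of $\widehat{\mathcal M}$ by RCP at level $\alpha/m$, conditioning on the other members. Let $\widehat{\mathcal A}$ be the set of rejections.

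**Corollary 1** *We always have $\Pr(\widehat{\mathcal A}\subset\mathcal M_0)\ge1-\alpha-\epsilon_0$. Suppose also that $D$ is strictly increasing, $\mathbf X$ is centered nonsingular Gaussian, $\mathrm{var}(\mathbf X^T\beta)\le K^2$, (C.3) holds, $\eta\le\eta_0$ and $m\le cn$. If*
$$\min_{k\in\mathcal M_0}|\beta_k|\,\mathrm{sd}(X_k\mid\mathbf X_{-k})\ge C\sqrt{\log(m/\alpha)/n},$$
*then $\Pr(\widehat{\mathcal A}=\mathcal M_0)\ge1-2\alpha-\epsilon_0$.*

### 3.3 Tied responses

Ties do not affect the level. The next result determines their effect on power in the proportional regime.

**Theorem 3** *(1) Assume (C.1)–(C.3), with $Z$ Gaussian and $\eta\le\eta_0$. Suppose $\Pr(Y_1=y)\le\omega$ for all $y$, where $n^{-1/2}\le\omega\le1/3$. There are $c,C>0$, depending only on $K,f,\eta$, such that RCP has power at least $1-\alpha$ when*
$$d\le cn\qquad\text{and}\qquad|\theta|\ge C\big\{\sqrt{\log(1/\alpha)/n}+\omega\log(1/\omega)\big\}.$$

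*(2) Let $1\le d\le n$, $J\ge2$ and $L_0=\log(8n/d)$. Let $Z$, $x$ and $\varepsilon$ have independent standard normal, Rademacher and standard logistic entries, respectively. Let $\gamma=0$, and let $D$ cut the line at the logistic quantiles of orders $j/J$, $1\le j<J$. Consider any test with level $\alpha$ under $H_0$ for all fixed designs, nondecreasing links and i.i.d. errors. If*
$$0<\theta\le\frac d{24\,JnL_0},$$
*its power is at most $\alpha+2\exp\{-d/(144L_0)\}$.*

In the model of part (2), part (1) applies with $\omega=\exp(K)/J$ for large $J\le\sqrt n$. Thus, when $d/n$ is a small constant and $\alpha$ is fixed, the detection boundary lies between multiples of $1/J$ and $(\log J)/J$. In particular, root-$n$ power needs at least of order $\sqrt n$ response levels.

### 3.4 The convex test

**Theorem 4** *Let $D$ be strictly increasing.*

*(1) Let the design be fixed and arbitrary, and the errors i.i.d. and nondegenerate with kurtosis at most $\kappa$. Under $H_0$, convex RCP rejects with probability at most $\alpha+17\kappa/n$.*

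*(2) Assume (C.1)–(C.3). There are $c,C>0$, depending only on $K,f,\kappa$, such that its power is at least $1-Cn^{-2}$ when $d\le cn$ and $|\theta|\ge C\sqrt{\log(n/\alpha)/n}$.*

## 4 Some technical lemmas

Lemmas 1 and 2 collect the probabilistic facts about the alternative. Lemmas 3 and 4 bound the complexity of the scores, and Lemma 5 shows that every score carries signal. Lemmas 6 and 7 are needed only for ties.

Assume (C.1)–(C.3). Replacing $x$ by $-x$ if necessary, take $\theta>0$. A change of basis gives $\mathrm{cov}(Z_i)=I_d$. We may take $n$ large, since $\theta\le K$ and the signal conditions force this. Constants $c,C$ may change from line to line. Write
$$z=Z(\gamma+\theta\lambda),\qquad r=\theta e+\varepsilon,\qquad U=z+r,$$
$$\mu_i=\theta^{-1}E(e_i\mid r_i),\qquad\xi=e-\theta\mu,\qquad a(t)=E\{\mu_1I(r_1>t)\}.$$
The $U_i$ are almost surely distinct. An *upper set* is a set $\{i:U_i>t\}$. Put $W=(\mathbf 1,Z,\Pi Z)$ and $V=V_\Pi$. A *slab* is a set $\{i:y\le v_i<y'\}$ with $v\in V$ and $y,y'\in[-\infty,\infty]$.

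Let $w(\mathcal A)=E\sup_{s\in\mathcal A}\langle g,s\rangle$, with $g$ standard normal, and $\mathrm{rad}(\mathcal A)=\sup_{s\in\mathcal A}\|s\|$. We use three standard facts.

(F1) The nondecreasing vectors in $[0,1]^m$ can be split into at most $\exp(C\sqrt m/h)$ sets of diameter at most $h$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

(F2) If an $m\times N$ matrix has independent isotropic, uniformly sub-Gaussian rows, its singular values lie in $\sqrt m\pm C(\sqrt N+t)$ with probability at least $1-2\exp(-t^2)$ (Vershynin, 2012, Theorem 5.39).

(F3) Contractions do not increase $w$, and $w$ is bounded by a multiple of Dudley's entropy integral. If $\xi$ has independent, centered, uniformly sub-Gaussian coordinates and $t\ge1$, then
$$\sup_{s\in\mathcal A}|\langle\xi,s\rangle|\le C\{w(\mathcal A)+t\,\mathrm{rad}(\mathcal A)\}$$
with probability at least $1-2\exp(-t^2)$. With the same probability, a standard Gaussian matrix $\Gamma$ with $k$ rows satisfies $\sup_{b\in\mathcal A}\|\Gamma b\|\le C\{w(\mathcal A)+(\sqrt k+t)\,\mathrm{rad}(\mathcal A)\}$ (Vershynin, 2018, Chapters 7 and 8).

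**Lemma 1** *We have $\|\mu_i\|_{\psi_1}\le C$. Given $(Z,r)$, the $\xi_i$ are independent and centered, with sub-Gaussian norms at most $C$. Also $a\ge0$, and $a\ge a_R$ on $[-2R,2R]$, where $a_R>0$ depends only on $R,K,f$.*

Proof. Given $r_i=y$, the law of $e_i$ is its marginal law tilted by $l(t)=f(y-\theta t)/f(y)$.

In case (a), $|\log l(t)|\le C\theta|t|$. Hence $El(e_i)\ge c$, the tilted law is uniformly sub-Gaussian, and $|Ee_il(e_i)|=|Ee_i\{l(e_i)-1\}|\le C\theta$. So $|\mu_i|\le C$.

In case (b), the tilted density is the normal density times a log-concave function. It therefore has Gaussian concentration about its mean (Ledoux, 2001). For smooth compactly supported $\phi$, two integrations by parts give
$$E\{e_i\phi(r_i)\}=\theta E\phi'(r_i)=-\theta E\{(f'/f)(\varepsilon_i)\phi(r_i)\}.$$
Thus $\mu_i=-E\{(f'/f)(\varepsilon_i)\mid r_i\}$, and Jensen's inequality bounds its norm.

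Finally, $Ee_1=0$ gives $a(t)=E\{e_1^2\int_0^1f(t-y\theta e_1)\,dy\}$. The last claim follows because $f$ is positive and continuous and $Ee_1^2I(|e_1|\le C)\ge1/2$. ∎

**Lemma 2** *There are $q\le1/100$, $\eta_0\le q/20$ and $C$, all positive and depending only on $K,f$, with the following property. For $\delta,\rho\in(0,1)$ there are $R=R(\delta)$ and $c=c(\delta,\rho)>0$ such that, if $d\le cn$ and the fixed permutation $\pi$ has at most $cn$ fixed points, the following event $\mathcal E$ has probability at least $1-c^{-1}\exp(-cn)$.*

*(a) $\sqrt n\|b\|/4\le\|Wb\|\le C\sqrt n\|b\|$ for all $b$, and $\|v_S\|\le\|v\|/10$ for all $v\in V$ and $|S|\le5qn$.*

*(b) Each upper set of size between $qn$ and $(1-q)n$ differs from each set $\{i:v_i\ge0\}$, $v\in V$, in at least $4\eta_0n$ indices.*

*(c) The set $O=\{i:|z_i|>R\text{ or }|U_i|>R\}$ has at most $\delta n$ elements.*

*(d) $\sum_{i\in S}|\mu_i|\le C\sqrt{n|S|}+\rho n$ for all $S$.*

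*(e) For every slab $A$ and every $t\in[-\infty,\infty)$,*
$$\Big|\sum_{i\in A}\{\mu_iI(U_i>t)-a(t-z_i)\}\Big|\le\rho n,\qquad\Big|\sum_{i\in A}\mu_{\pi(i)}I(U_i>t)\Big|\le\rho n.$$

Proof. Each bound below fails with exponentially small probability.

A cycle of length $l\ge2$ contains at least $l/3$ disjoint pairs $\{i,\pi(i)\}$. So $W$ has at least $n/4$ independent isotropic rows, and (F2) gives the lower bound in (a). Apply (F2) also to $Z$ and to each set of $\lfloor5qn\rfloor$ rows. A union bound gives $\|W\|\le C\sqrt n$ and
$$\max_{|S|\le5qn}\|W_S\|\le C\{\sqrt{qn\log(1/q)}+\sqrt d\}\le\sqrt n/40$$
for small $q$ and $c$. This proves (a). Part (c) follows from Hoeffding's inequality once $\Pr(1\in O)\le\delta/2$.

For fixed $S$, Lemma 1 gives $\Pr\{\sum_S|\mu_i|>C(|S|+t)\}\le\exp(-t)$. There are at most $\exp(3\sqrt{nk})$ sets of size $k$. Taking $t=3\sqrt{n|S|}+\rho n/C$ proves (d).

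For (e), condition on $Z$. By Sauer's lemma there are at most $(3n/N)^{2N}$ slabs, where $N=2d+1$. Fix a slab $A$. Let the weights $\zeta_i$ be $1$, or the positive or negative parts of $\mu_i$ or of $\mu_{\pi(i)}$. The process $t\mapsto\sum_A\zeta_iI(U_i>t)$ is monotone, and its mean is continuous with total variation at most $Cn$. It therefore suffices to control it at $C/\rho$ values of $t$.

Three-coloring the cycles of $\pi$ splits the sum into three sums of independent sub-exponential variables. By Bernstein's inequality, the uniform deviation from the mean is at most $\rho n/4$, except with probability $(C/\rho)\exp(-c'\rho^2n)$. This survives the union over slabs when $c$ is small. The terms $\mu_{\pi(i)}I(U_i>t)$ have mean zero unless $\pi(i)=i$, and fixed points contribute at most $Ccn$. This proves (e).

For (b), use (c) with $\delta=q/2$, and let $R_0=R(q/2)$. An upper set of the stated size has threshold $|t|\le R_0$. Both $\Pr(r_1>2R_0)$ and $\Pr(r_1\le-2R_0)$ exceed some $p_0(K,f)>0$. For fixed $t$ and $v$, the conditional expected number of disagreements is thus at least $p_0n/2$. Apply the uniform bound with $\zeta_i=1$ and accuracy $p_0n/8$ to $\{v_i\ge0\}$ and to its complement. At least $p_0n/4$ disagreements remain. Take $\eta_0=\min(p_0/16,q/20)$. ∎

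From now on $\eta\le\eta_0$. Let $\psi$ clip each coordinate to $[-1,1]$, and let $T$ be the Euclidean projection onto $V^\perp\cap[-1,1]^n$. By the Kuhn–Tucker conditions, $s=T(u)$ if and only if $s\perp V$ and $s=\psi(u-v)$ for some $v\in V$. Such a $v$ is a *Huber fit* of $u$.

Let $\mathcal L=\{u:u_i\le u_j\text{ whenever }U_i<U_j\}$, and let $i_0$ be the index at which $U$ has rank $\lceil n/2\rceil$. Let $\mathcal I$ contain all indices except those of the $\lceil qn\rceil$ smallest and $\lceil qn\rceil$ largest $U_i$. Define
$$\mathcal F=\{(u,v,s):\ u\in\mathcal L,\ u_{i_0}=0,\ v\in V,\ s=\psi(u-v)\perp V,\ \|s\|^2\le3\eta n\}.$$

**Lemma 3** *Suppose (a) and (b) of Lemma 2 hold, and put $M=4/\eta$.*

*(1) If no response value occurs more than $n/2$ times, each $s\in\mathcal S_\Pi$ satisfies $\|s\|^2=\eta n$ and $s=T(u)$ for some $u\in\mathcal K$.*

*(2) Each $(u,v,s)\in\mathcal F$ satisfies $\max_{\mathcal I}|u_i|\le M$ and $\|v\|\le M\sqrt n$.*

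Proof. (1) Let $s\in\mathcal S(u,V)$ with $u\in\mathcal K$. Slater's condition holds in (2.1). So there are $v\in V$ and $\tau\ge0$ such that $\tau(\eta n-\|s\|^2)=0$ and $u-v-\tau s$ is normal to the cube at $s$.

If $\tau=0$, then $u_i=v_i$ except at the at most $\eta n$ indices with $|s_i|=1$. Choose $A=\{i:Y_i\ge y\}$ with $n/4\le|A|\le3n/4$, and put $y'=\min_Au_i$. Then $A=\{u_i\ge y'\}$ differs from $\{v_i\ge y'\}$ in at most $\eta n$ indices. This contradicts (b), since $\mathbf 1\in V$. Hence $\tau>0$, $\|s\|^2=\eta n$ and $s=T(u/\tau)$.

(2) Let $\min_{\mathcal I}u_i<y\le\max_{\mathcal I}u_i$. By (b), the sets $\{u_i\ge y\}$ and $\{v_i\ge y\}$ differ in at least $4\eta n$ indices. At most $3\eta n$ indices have $|u_i-v_i|\ge1$. So at least $\eta n$ indices have $|u_i-y|\le1$. Integrating over $y$ gives
$$\eta n\,(\max_{\mathcal I}u_i-\min_{\mathcal I}u_i)\le2n.$$
Thus $|u_i|\le2/\eta$ on $\mathcal I$, and $|v_i|\le3/\eta$ outside a set of at most $5qn$ indices. By (a), $\|v\|\le3\sqrt n/\eta+\|v\|/10$. ∎

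The next lemma is the main step. Its bound does not involve $d$, and it places no restriction on the extreme coordinates of $u$.

**Lemma 4** *Suppose (a) and (b) of Lemma 2 hold. For $0<h\le1$, the set $\mathcal F$ can be split into at most $\exp(Ch^{-3/2})$ parts, on each of which $v$ and $s$ have diameter at most $h\sqrt n$. Consequently, the set of all such $v$ and the set of all such $s$ have Gaussian width at most $C\sqrt n$.*

Proof. Take two triples, with differences $\Delta u,\Delta v,\Delta s$. Let $\mathcal J$ be the part of $\mathcal I$ where both scores lie in $(-1,1)$. Then $|\mathcal J^c|\le5qn$, and $\Delta s=\Delta u-\Delta v$ on $\mathcal J$. Since $\langle\Delta s,\Delta v\rangle=0$,
$$\|\Delta v_{\mathcal J}\|^2=\langle\Delta u_{\mathcal J},\Delta v_{\mathcal J}\rangle+\langle\Delta s_{\mathcal J^c},\Delta v_{\mathcal J^c}\rangle.$$
Applying (a) to both sides yields
$$0.99\|\Delta v\|\le\|\Delta u_{\mathcal I}\|+0.1\|\Delta s\|. \tag{4.1}$$

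Consider a subfamily on which $v$ has diameter at most $h\sqrt n$, where $h\le2M$. Fix one of its fits $v^0$. We shall split the subfamily so that, within each part,
$$\|u_{\mathcal I}-u'_{\mathcal I}\|\le h\sqrt n/10,\qquad\|\psi(u-v^0)-\psi(u'-v^0)\|\le h\sqrt n. \tag{4.2}$$
By Lemma 3 and (F1), the first requirement costs $\exp(C/h)$ parts.

For the second, put $m=\lceil4M/h\rceil$. Indices with $|v_i^0|\ge m$ contribute at most $4M^2n/m^2\le h^2n/4$ to the squared distance. Group the other indices by $j=\lfloor v_i^0\rfloor$, $-m\le j<m$, and let $n_j$ be the group sizes.

In group $j$, the value $\psi(u_i-v_i^0)$ is a 1-Lipschitz function of $u_i$ clipped to $[j-1,j+2]$. The clipped values form a monotone sequence. By (F1), reaching diameter $h\sqrt{n/(4m)}$ in this group costs $\exp\{Ch^{-1}\sqrt{mn_j/n}\}$ parts. The $2m$ groups then contribute at most $h^2n/2$ to the squared distance. Moreover,
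$$\sum_j\sqrt{n_j}\le\Big\{\sum_j(1+j^2)n_j\Big\}^{1/2}\Big\{\sum_j\frac1{1+j^2}\Big\}^{1/2}\le C\sqrt n,$$
because $\|v^0\|\le M\sqrt n$. So (4.2) costs $\exp(Ch^{-3/2})$ parts in all.

Within a part, both fits are within $h\sqrt n$ of $v^0$, so $\|\Delta s\|\le3h\sqrt n$. Then (4.1) gives $\|\Delta v\|\le h\sqrt n/2$, and the diameter has been halved. Start from $h=2M$ and iterate. The logarithms of the counts form a geometric series, which proves the first claim. The second follows from Dudley's bound, since $\int_0^1h^{-3/4}dh<\infty$. ∎

**Lemma 5** *There are $\delta,c_1>0$ and $0<\rho\le c_1/4$, depending only on $K,f,\eta$, such that on $\mathcal E$ every $(u,v,s)\in\mathcal F$ with $\|s\|^2\ge\eta n/2$ satisfies*
$$\langle\mu,s\rangle\ge5c_1n,\qquad|\langle\Pi\mu,s\rangle|\le c_1n.$$

Proof. Choose $\delta$ with $\delta+M\sqrt\delta\le\eta/4$. Write $u_i=\phi(U_i)$ with $\phi$ continuous and nondecreasing, and put $\ell=\phi(R)-\phi(-R)$. By (c), $|U_{i_0}|\le R$, so $|u_i|\le\ell$ off $O$. Since $s_i(u_i-v_i)\ge s_i^2$,
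$$0=\langle s,v\rangle\le\ell n-\sum_{i\notin O}s_i^2+\sum_{i\in O}|v_i|\le n(\ell-\eta/2+\delta+M\sqrt\delta).$$
Hence $\ell\ge\eta/4$.

Let $H\ge4M$ be an integer. For $-H^2\le j<H^2$, define
$$A_j=\{i:j/H\le v_i<(j+1)/H\},\qquad\sigma_j(t)=\psi\{\phi(t)-j/H\}.$$
On $A_j$ we have $|s_i-\sigma_j(U_i)|\le1/H$. At most $M^2n/H^2$ indices lie in no $A_j$. Also,
$$\sigma_j(U_i)=\sigma_j(-\infty)+\int I(U_i>t)\,d\sigma_j(t),$$
where $d\sigma_j$ is a positive measure of mass at most $2$. Therefore (d) and (e) give
$$\Big|\langle\mu,s\rangle-\sum_j\sum_{i\in A_j}\int a(t-z_i)\,d\sigma_j(t)\Big|+|\langle\Pi\mu,s\rangle|\le Cn(H^{-1}+H^2\rho). \tag{4.3}$$

Every integral is nonnegative. At least $(1-\delta-M^2/H^2-48\eta)n\ge n/2$ indices lie in some $A_j\setminus O$ and have $|s_i|\le1/4$. For such an index, $|u_i-j/H|\le1/2$ and $\phi(-R)\le u_i\le\phi(R)$. It follows that
$$\sigma_j(R)-\sigma_j(-R)\ge\min(\ell,1/2)\ge\eta/4.$$
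By Lemma 1, the double sum is at least $a_R\eta n/8$. Put $c_1=a_R\eta/48$. Choose $H$, and then $\rho$, to make the right side of (4.3) at most $c_1n$. ∎

**Lemma 6** *Suppose (a) of Lemma 2 holds. Let $u\in\mathbb R^n$, $\tilde v\in V$ and $\tilde s=\psi(u-\tilde v)$, with $\|\tilde s\|^2\le3\eta n$. Suppose the projection of $\tilde s$ on $V$ has norm $\tau<\sqrt{\eta n}/2$. Then every Huber fit $v$ of $u$ satisfies $\|T(u)-\tilde s\|\le\|v-\tilde v\|\le2\tau$.*

Proof. Huber fits $\tilde v+y$ minimize, over $y\in V$, a convex function with gradient $-\psi(u-\tilde v-y)$. If $\|y\|\le\sqrt{\eta n}$, at most $16\eta n\le5qn$ indices have $|\tilde s_i|>1/2$ or $|y_i|>1/2$. The product $\{\tilde s_i-\psi(u_i-\tilde v_i-y_i)\}y_i$ is always nonnegative, and it equals $y_i^2$ at all other indices. Thus
$$-\langle\psi(u-\tilde v-y),y\rangle\ge0.99\|y\|^2-\tau\|y\|.$$
The radial derivative is therefore positive for $2\tau<\|y\|\le\sqrt{\eta n}$. By convexity it is positive whenever $\|y\|>2\tau$. ∎

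The last lemma uses a leave-out argument, in the spirit of El Karoui, Bean, Bickel, Lim and Yu (2013).

**Lemma 7** *In the setting of Lemma 2, let $Z$ be Gaussian. There are $c',C>0$ such that the following holds for $1\le k\le c'n$ and $L=C\sqrt{\log(3n/k)}$. With probability at least $1-C\exp(-k)$, we have $\|v_S\|\le L\sqrt k$ for all $|S|\le k$ and all $(u,v,s)\in\mathcal F$ with $\|s\|^2\le2\eta n$.*

Proof. Rotate the columns of $Z$ so that $z$ is a multiple of the first. The other columns are then independent of $U$. Fix $S$ with $|S|=k$, and resample those columns in the rows $S\cup\pi(S)$. Denote the resulting objects by $Z',W',\mathcal F'$. The pair $(Z',U)$ has the law of $(Z,U)$. So (a) and (b) hold for both, except with probability $C\exp(-cn)$.

The matrices $W$ and $W'$ differ in at most $3k$ rows. Take $(u,Wb,s)\in\mathcal F$ with $\|s\|^2\le2\eta n$, and put $\tilde s=\psi(u-W'b)$. It agrees with $s$ outside those rows. Hence $\|\tilde s-s\|\le C\sqrt k$ and
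$$\|W'^T\tilde s\|=\|W'^T\tilde s-W^Ts\|\le C\sqrt{nk}.$$
The projection of $\tilde s$ on the column space of $W'$ thus has norm at most $C\sqrt k$. For small $c'$, Lemma 6 gives $(u,W'b',s')\in\mathcal F'$ with $\|b-b'\|\le C\sqrt{k/n}$. Consequently,
$$\|(Wb)_S\|\le\|(Wb')_S\|+C\sqrt k.$$

By Lemmas 3 and 4, the coefficient vectors $b'$ of $\mathcal F'$ form a set with radius and width at most $C$. This set is determined by $(Z',U)$, so it is independent of the original entries that were resampled. Apply (F3) to those entries in rows $S$ and in rows $\pi(S)$. Bound the remaining three columns of $W_S$ by their norms. This gives
$$\sup_{b'}\|(Wb')_S\|\le C(\sqrt k+t)$$
except with probability $C\exp(-t^2)$. Take $t^2=2k\log(3n/k)$ and sum over the at most $(3n/k)^k$ sets $S$. For small $c'$, the terms $C\exp(-cn)$ also sum to at most $C\exp(-k)$. ∎

## 5 Proofs of the level and power properties

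### 5.1 Proof of Theorems 1 and 2

**Proof of Theorem 1.** For permutation matrices $\Pi,\Pi'$, write $\Pi\succ_\varepsilon\Pi'$ if
$$|\langle\Pi x,s\rangle|>|\langle\Pi'x,s\rangle|\quad\text{for all }s\in\mathcal S\big(\varepsilon,\mathrm{col}(\mathbf 1,\Pi Z,\Pi'Z)\big).$$
This relation is asymmetric. It is unchanged when one permutation matrix multiplies $\Pi$, $\Pi'$ and $\varepsilon$ on the left.

Under $H_0$ we have $U\in\mathcal K$ and $\mathcal S(U,V_\Pi)=\mathcal S(\varepsilon,V_\Pi)$. Rejection therefore implies $I_n\succ_\varepsilon\Pi_b$ for all $b$. Let $\Pi_0$ be a further independent uniform permutation. Then rejection implies $\Pi_0\succ_{\Pi_0\varepsilon}\Pi_0\Pi_b$ for all $b$.

The matrices $\Pi_0,\Pi_0\Pi_1,\dots,\Pi_0\Pi_B$ are i.i.d., and by exchangeability they are independent of $\Pi_0\varepsilon$. At most one of them dominates all the others. By symmetry, the first does so with probability at most $1/(B+1)$. ∎

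**Proof of Theorem 2.** A uniform permutation has $m$ or more fixed points with probability at most $1/m!$. So, for a uniform $\Pi$, the event $\mathcal E$ with the constants of Lemma 5 fails with probability at most $C\exp(-cn)$.

Both $Z\lambda$ and $\Pi Z\lambda$ lie in $V$. Hence, for $s\perp V$,
$$\langle x,s\rangle-|\langle\Pi x,s\rangle|\ge\theta\{\langle\mu,s\rangle-|\langle\Pi\mu,s\rangle|\}-|\langle\xi,s\rangle|-|\langle\Pi\xi,s\rangle|. \tag{5.1}$$

Since $D$ is strictly increasing, $\mathcal K\subset\mathcal L$. On $\mathcal E$, Lemma 3 shows that each $s\in\mathcal S_\Pi$ belongs to a triple of $\mathcal F$, after a constant is subtracted from $u$ and $v$. By Lemma 5, the first term on the right of (5.1) is at least $4c_1\theta n$. By Lemma 4, $w(\mathcal S_\Pi)\le C\sqrt n$.

The set $\mathcal S_\Pi$ and the event $\mathcal E$ are determined by $(Z,r,\Pi)$. Condition on these, and apply Lemma 1 and (F3) with $t$ a small multiple of $\theta\sqrt n$. Uniformly over $\mathcal S_\Pi$, the last two terms of (5.1) total at most $C\sqrt n(1+t)\le c_1\theta n$, except with probability $4\exp(-t^2)$.

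Since $\theta\le K$, it follows that $x$ fails to beat $\Pi$ with probability at most $C_2\exp(-c_2n\theta^2)$. Sum over the $B<1/\alpha$ permutations. The sum is at most $\exp(-c_2n\theta^2/2)$ when the constant $C$ of the theorem is large. ∎

**Proof of Corollary 1.** Condition on $\widehat{\mathcal M}\supset\mathcal M_0$. Model (1.1) then holds for each tested variable, and Theorem 1 with a union bound gives the first claim. RCP is unchanged by rescaling $x$. For Gaussian covariates, (C.2) therefore holds with
$$|\theta|=|\beta_k|\,\mathrm{sd}(X_k\mid\mathbf X_{\widehat{\mathcal M}\setminus\{k\}})\ge|\beta_k|\,\mathrm{sd}(X_k\mid\mathbf X_{-k}).$$
By Theorem 2, each active variable is missed with probability at most $\alpha/m$. ∎

### 5.2 Proof of Theorem 3

**Part (1).** Replace $\omega$ by $\max\{\omega,C_0\log(1/\alpha)/n\}$, with $C_0$ large. Since $y\log(1/y)\le\sqrt y$, this changes only the constant in the signal condition. Since $\theta\le K$, enlarging that constant makes $\omega$ as small as needed. Put $k=\lceil4\omega n\rceil$.

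Call a maximal set of tied observations a *block*. Each level set of $D$ meets at most two of the intervals between successive $j\omega$-quantiles of $U_1$, apart from endpoints. By Chernoff's bound and $\omega\ge n^{-1/2}$, all blocks have size at most $k$, except with probability $C\exp(-ck)$. Work on this event, on $\mathcal E$, and on the event of Lemma 7.

Take $s\in\mathcal S_\Pi$. By Lemma 3, $s=T(u)$ with $u\in\mathcal K$ and $\|s\|^2=\eta n$. Rearrange $u$ within blocks to obtain $\bar u\in\mathcal L$. Shift both vectors so that $\bar u_{i_0}=0$.

*Comparison with $\bar u$.* Suppose $t>0$ satisfies $\|T(t\bar u)\|^2\le2\eta n$, and let $\bar v$ be a Huber fit of $t\bar u$. By Lemma 7, at most $k$ coordinates of $\bar v$ exceed $L$ in absolute value. At the other coordinates, $tu$ and $t\bar u$ may be clipped to $[-L-1,L+1]$ without changing their scores against $\bar v$. The clipped ranges of the blocks sum to at most $2L+2$. So
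$$\|\psi(tu-\bar v)-\psi(t\bar u-\bar v)\|^2\le4k+k(2L+2)^2.$$
By Lemma 6, a Huber fit $v$ of $tu$ satisfies
$$\|v-\bar v\|+\|T(tu)-T(t\bar u)\|\le CL\sqrt k\le C\sqrt{n\omega\log(1/\omega)}. \tag{5.2}$$

The map $t\mapsto\|T(tu)\|$ is nondecreasing, because $T(tu)$ maximizes $\langle s,u\rangle-\|s\|^2/(2t)$ over a fixed set. If $\|T(\bar u)\|^2>2\eta n$, continuity gives $t<1$ with $\|T(t\bar u)\|^2=2\eta n$. Then (5.2) gives $\|T(tu)\|>\|T(u)\|$, a contradiction. Hence (5.2) holds at $t=1$, and Lemma 5 applies to $\bar s=T(\bar u)$.

*Signal.* Integrate (d) over the level sets of $|s-\bar s|$. For $\zeta\in\{\mu,\Pi\mu\}$ and small $\omega$, this gives
$$|\langle\zeta,s-\bar s\rangle|\le C\sqrt{n\|s-\bar s\|_1}+2\rho n\le c_1n.$$
Thus the first term on the right of (5.1) is at least $2c_1\theta n$.

*Width.* By (5.2) and Lemma 7, $\|v_S\|\le L'\sqrt k$ for all $|S|\le k$, where $L'=CL$. Where $|v_i|\le L'$, let $\tilde u_i$ be $u_i$ clipped to $[-L'-1,L'+1]$. Elsewhere put $\tilde u_i=v_i+s_i$. Then $\psi(\tilde u-v)=s$, so $s=T(\tilde u)$.

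The vector $\tilde u$ is the sum of the clipped $u$ and a $k$-sparse vector of norm at most $CL\sqrt k$. The sparse vectors have width at most $CL^2k$. Each level set of the clipped $u$ consists of the top few blocks and part of one more. By Doob's inequality and Gaussian concentration, the clipped vectors have width at most
$$CL\big(\sqrt n+k+\sqrt{k\log n}\big)\le CLk.$$
Since $T$ is a contraction, $w(\mathcal S_\Pi)\le CL^2k\le Cn\omega\log(1/\omega)$.

Now apply (F3) to (5.1) as before. Each permutation fails to be beaten with probability at most $C\exp(-ck)+C\exp(-cn\theta^2)$. This is at most $\alpha^2$ when $C_0$ and the constant in the signal condition are large. A union bound proves part (1).

**Part (2).** We show that, up to a small error, the alternative is a mixture of null distributions. Label the categories $1,\dots,J$, and put $p_j^\pm=\Pr(Y_i>j\mid x_i=\pm1)$. The logistic density is at most $1/4$ and has a 1-Lipschitz logarithm. So
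$$0\le p_j^+-p_j^-\le\theta/2,\qquad p_{j-1}^--p_j^-\ge1/(2J).$$
It follows that $\bar p_j=p_j^-+(p_j^+-p_j^-)/(\theta J)$ lies in $[p_j^-,p_{j-1}^-]$.

Put each index with $x_i=1$ into a set $S$, independently with probability $\theta J$. Given $S$, draw independent responses with $\Pr(Y_i>j)$ equal to $\bar p_j$ on $S$ and to $p_j^-$ off $S$. This generates the alternative exactly, and $S$ is independent of $Z$.

Suppose a hyperplane strictly separates the rows of $Z$ in $S$ from the other rows. Choose $\gamma'$ and $b_0$ so that $Z_i^T\gamma'+b_0$ lies in $(0,1)$ on $S$ and in $(-1,0)$ off $S$. Take the link $1+\sum_{j=1}^{J-1}I(y>4j)$. Take i.i.d. errors $b_0+\varepsilon_i'$, where $\varepsilon_i'$ has mass $\bar p_j-p_j^-$ at $4j$ and mass $p_{j-1}^--\bar p_j$ at $4j-2$, for $1\le j\le J$. This null model reproduces the conditional law of the responses. So the conditional rejection probability is at most $\alpha$. The same holds when $S$ is empty.

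It remains to show that separation is likely, which is a form of neighborliness (Donoho and Tanner, 2005). We have $E|S|\le d/(48L_0)$. Hence $|S|\le d/(24L_0)$ except with probability $\exp\{-d/(144L_0)\}$. Fix such a nonempty $S$. Let
$$\mathcal C=\{y:\min_Sy_i\ge\max_{S^c}y_i\},$$
and let $\Omega$ be the set of unit vectors in its polar cone. If separation fails, then $Z^Ty=0$ for some $y\in\Omega$.

Put $t=\sqrt{2L_0}$. The vector equal to $t$ on $S$ and to $\min(g_i,t)$ elsewhere lies in $\mathcal C$. Therefore
$$w(\Omega)^2\le E\,\mathrm{dist}^2(g,\mathcal C)\le|S|(1+t^2)+n\exp(-t^2/2)\le d/4.$$
The inequality of Gordon (1988) gives $E\min_{y\in\Omega}\|Z^Ty\|\ge d/\sqrt{d+1}-w(\Omega)\ge\sqrt d/5$. By Gaussian concentration, the minimum vanishes with probability at most $\exp(-d/50)$. Part (2) follows. ∎

### 5.3 Proof of Theorem 4

**Part (1).** Let $\sigma^2=\mathrm{var}(\varepsilon_1)$. Under $H_0$, Chebyshev's inequality gives $\|QU\|^2\le2n\sigma^2$ except with probability $\kappa/n$.

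Next, $G(U)$ is the average of $|U_i-U_j|$ over $i\ne j$. The symmetry of $\varepsilon_1-\varepsilon_2$, followed by the Jensen and Hölder inequalities, gives
$$EG(U)\ge E|\varepsilon_1-\varepsilon_2|\ge E|\varepsilon_1-E\varepsilon_1|\ge\sigma/\sqrt\kappa.$$
The Efron–Stein inequality gives $\mathrm{var}\,G(U)\le4\sigma^2/n$. So $G(U)\ge\sigma/(2\sqrt\kappa)$ except with probability $16\kappa/n$.

Outside these two events, the centered version of $U/G(U)$ lies in $\mathcal K_\kappa$. Rejection then implies $|\langle x,P\varepsilon\rangle|>|\langle\Pi x,P\varepsilon\rangle|$ for each sampled $\Pi$. The proof of Theorem 1, with the projection of $\varepsilon$ on $V^\perp$ in place of $\mathcal S(\varepsilon,V)$, bounds the probability of this by $\alpha$.

**Part (2).** By Lemma 1 and a fourth-moment bound, $\sum_i\mu_i^4\le Cn$ except with probability $Cn^{-2}$. This event does not involve $\Pi$. Work on it and on $\mathcal E$, with $\delta$ and $\rho$ chosen below.

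Let $u\in\mathcal K_\kappa$. Since $u$ is centered and $G(u)=1$, we have $\|u\|_1\le n$. So $|u_i|\le1/q$ outside at most $qn$ indices. Applying (a) to $u-Qu\in V$ gives
$$0.9\|u-Qu\|\le\sqrt n/q+\sqrt{8\kappa n}.$$
Hence $\|u\|\le M'\sqrt n$ for a constant $M'$. The projection of $g$ on the monotone cone has expected squared norm $\sum_{j\le n}1/j$ (Amelunxen, Lotz, McCoy and Tropp, 2014). Thus $w(P\mathcal K_\kappa)\le C\sqrt{n\log n}$.

Write $Pu=u-v$, where $v\in V$ and $\|v\|\le M'\sqrt n$. Let a superscript $H$ denote clipping to $[-H,H]$. For $y\in\{u,v\}$ and $\zeta\in\{\mu,\Pi\mu\}$, Hölder's inequality gives
$$|\langle\zeta,y-y^H\rangle|\le\|\zeta\|_4\big(H^{-2/3}\|y\|^2\big)^{3/4}\le CnH^{-1/2}.$$
Write $u_i=\phi(U_i)$ as in Lemma 5. Integrating (e) over level sets bounds both $|\langle\zeta,v^H\rangle|$ and $|\langle\Pi\mu,u^H\rangle|$ by $3H\rho n$. It also gives
$$\langle\mu,u^H\rangle\ge\sum_i\int a(t-z_i)\,d\phi^H(t)-3H\rho n. \tag{5.3}$$

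Choose $\delta$ with $4(M'\sqrt{2\delta}+2\delta)\le1/2$, and let $H\ge1/\delta$. The set $O\cup\{i:|u_i|>H\}$ has at most $2\delta n$ elements, so pairs that meet it contribute at most $1/2$ to $G(u)$. Some other pair therefore has $|u_i-u_j|\ge1/2$. Hence $\phi^H(R)-\phi^H(-R)\ge1/2$, and the sum in (5.3) is at least $a_Rn/4$.

Taking $H$ large and then $\rho$ small gives
$$\langle\mu,Pu\rangle-|\langle\Pi\mu,Pu\rangle|\ge a_Rn/8\quad\text{for all }u\in\mathcal K_\kappa.$$
Apply (F3) to (5.1) with the set $P\mathcal K_\kappa$, and sum over the permutations. The total failure probability is at most $Cn^{-2}+CB\exp(-cn\theta^2)$, which is $O(n^{-2})$ under the signal condition. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data, *Inf. Inference*, **3**, 224-294.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+, *Ann. Statist.*, **49**, 486-507.

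Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators, arXiv:2204.06990.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter, *J. Am. Statist. Assoc.*, **89**, 1012-1016.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders, *J. Roy. Statist. Soc. B*, **82**, 175-197.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection, *J. Roy. Statist. Soc. B*, **80**, 551-577.

Donoho, D. L. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions, *Proc. Natl. Acad. Sci.*, **102**, 9452-9457.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors, *Proc. Natl. Acad. Sci.*, **110**, 14557-14562.

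Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models, *J. Am. Statist. Assoc.*, **109**, 1270-1284.

Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions, *J. Econometrics*, **214**, 379-412.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.*, **1317**, 84-106.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions, *Ann. Statist.*, **52**; arXiv:2309.05482.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model, *J. Econometrics*, **35**, 303-316.

Hilbert, T., MacEachern, S. and Zhang, Y. (2025). Robust distribution-free tests for the linear model, arXiv:2501.00583.

Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity, arXiv:2501.06133.

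Ledoux, M. (2001). *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors, *Biometrika*, **108**, 397-412.

Li, Z., Zhou, H. and Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability, arXiv:2601.17734.

Ma, Y., Li, Y., Lin, H. and Li, Y. (2017). Concordance measure-based feature screening and variable selection (with supplement), *Statist. Sinica*, **27**, 1967-1985.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator, *Econometrica*, **61**, 123-137.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing*, Cambridge University Press, 210-268.

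Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press.

Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing, *Ann. Statist.*, **53**; arXiv:2211.16182.
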